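# How Much Depth Do Orientation Channels Save? A Square-Root Law for PDO-Based Spherical CNNs

Claude

*Autonomous unpublished manuscript*

## Abstract

PDO-eS²CNNs lift a spherical signal to $SO(3)$ and filter it with second-order partial differential operators (PDOs) whose weights depend on an orientation. We ask how many differential layers this orientation axis saves in approximating all local, scalar-valued, equivariant operators of order $k$. We work in the continuous domain, with smooth activations, unrestricted width and free pointwise layers.

With unrestricted angular bandwidth, $\lceil k/2\rceil$ layers are needed. With filters of even angular bandwidth $S\le k-2$, the optimal depth is
$$2k-\sqrt{(S+2)k}+O\big(k^{1/4}(S+2)^{3/4}\big).$$
With the Laplacian as the only differential operator, the optimal depth for reflection-equivariant targets is exactly $2k-2$ for $k\ge2$. So, in the worst case over inputs, any fixed bandwidth needs asymptotically the same depth as isotropic filters. The upper and lower bounds both come from Euclid's algorithm, run on the angular frequencies of the input.

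## Introduction

Many spherical CNNs build their filters from derivatives. The simplest use only the Laplacian and are therefore isotropic (Defferrard et al. 2020). Shen et al. (2021) argue that this limits capacity. Their PDO-eS²CNN applies a general second-order PDO in every tangent frame and stores the responses along an orientation axis.

Two resources then control what the network can see. The first is depth, since each layer adds two derivatives. The second is angular resolution, since a filter specified at $N$ orientations resolves angular frequencies only up to $N/2$. This resolution is kept fixed as layers are added, although derivatives of order $k$ contain frequencies up to $k$. It is natural to ask whether depth can make up for the missing frequencies, and at what price.

We determine the price, for the continuous model and for operators that depend on the derivatives of the input up to order $k$:

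- For even bandwidth $S$, we find the optimal depth up to a term of lower order when $k/(S+2)\to\infty$. It is $2k$ minus a saving of about $\sqrt{(S+2)k}$.
- For Laplacian-only networks and reflection-equivariant targets, the optimal depth is exactly $2k-2$ when $k\ge2$.
- These costs are caused by critical points. Where the input has a nonzero gradient, the required depth falls to $k$ for Laplacian-only networks, and to at most $\lfloor k/2\rfloor+2$ for any bandwidth.

After Related Work, Prior Knowledge recalls the calculus of functions on $SO(3)$. The Depth of PDO-eS²CNNs defines the networks and states the theorems. All proofs are in the Supplementary Material.

| Symbol | Meaning | Symbol | Meaning |
|---|---|---|---|
| $n$ | north pole | $z$ | stereographic coordinate at $n$ |
| $D,\bar D$ | spin raising and lowering | $c_b(f)$ | $\partial_z^bf(0)$ |
| $S$ | angular bandwidth | $h$ | $(S+2)/2$, or $0$ if isotropic |
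| $\mathcal A_\ell$ | features of depth $\ell$ | $L_S,\ L_{\rm iso}$ | optimal depths |

Table 1: Main symbols.

## Related Work

PDO filters were used on spherical meshes by Jiang et al. (2019), and made rotation equivariant by Shen et al. (2020, 2021). Jenner and Weiler (2022) classify linear equivariant PDOs. Between scalar fields these are just polynomials in the Laplacian, so our question is about nonlinear networks. The experiments of Defferrard et al. (2020) suggest that anisotropy may be dispensable.

Yarotsky (2022) proves universality of planar networks that keep track of angular frequency, with a frequency range that grows with the order of differentiation. Sangalli et al. (2022) build networks from differential invariants by moving frames, assuming a nonzero gradient. Pacini et al. (2024) study how separation power increases and then stabilizes with depth. None of these works determines the depth needed at a given bandwidth.

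The closest mathematical work is that of Mendes and Radeschi (2020). They relate graded polynomial algebras that contain $|x|^2$ and are closed under the Laplacian to partitions of spheres into equidistant leaves. They do not count nested Laplacians, which is our subject.

We borrow three ideas. The operators $D,\bar D$ are those of Newman and Penrose (1966). The recurrence in Lemma 2 is a spin-weighted form of the iteration of Bakry and Émery (1985). Measuring phases against one nonzero coefficient is standard for moment invariants (Flusser 2000).

## Prior Knowledge

### Frames and Spin

An element $R\in SO(3)$ is a tangent frame at the point $Rn$. Let $Z(\theta)$ be the rotation about $n$. A function $F$ on $SO(3)$ has *spin* $m$ if $F(RZ(\theta))=e^{im\theta}F(R)$. Functions of spin zero are functions on the sphere, and we call them *scalars*.

Let $V_1,V_2$ differentiate along the two axes of the frame, with the frame carried by parallel transport. Then $D=V_1-iV_2$ raises spin by one and $\bar D=V_1+iV_2$ lowers it by one. Near $n$ we use the stereographic coordinate $z$, with metric $4|dz|^2/(1+|z|^2)^2$, and its coordinate frame. Writing $\partial=\partial_z$, on spin $m$ we have
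$$D=(1+|z|^2)\partial+m\bar z,\qquad \bar D=(1+|z|^2)\bar\partial-mz.\tag{1}$$
These operators obey the Leibniz rule. Moreover $\bar DD-D\bar D=2m$ on spin $m$, and $\bar DD$ is the Laplacian $\Delta$ on scalars.

### Jets

The $k$-*jet* of a function is its Taylor polynomial of degree $k$ at $z=0$. We write $\operatorname{ord}f$ for the order of vanishing there, and $[f]_j$ for the homogeneous part of degree $j$. For a real scalar $f$, put
$$c_b(f)=D^bf(0)=\partial^bf(0).$$
A rotation about $n$ by $\theta$ multiplies $c_b$ by $e^{ib\theta}$, and the reflection $z\mapsto\bar z$ conjugates it.

If $\operatorname{ord}f\ge j$, then up to terms of higher order
$$D^bf=\partial^b[f]_j,\qquad \Delta f=\partial\bar\partial[f]_j.\tag{2}$$
Hence the numbers $c_b(\Delta^jf)$ with $b+2j\le K$, together with their conjugates, are linear coordinates on $K$-jets.

## The Depth of PDO-eS²CNNs

### Networks of Bandwidth $S$

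Inputs are smooth real signals $s$ on the sphere, with any fixed number of channels $s_i$. A *differential layer* acts between each pair of channels by
$$\Phi[F]=\sum_W W(w_W*F),\qquad (w*F)(R)=\int_0^{2\pi} w(\theta)F(RZ(\theta))\,d\theta,$$
where $W$ runs over $1,\ V_1,\ V_2,\ V_1^2,\ V_1V_2+V_2V_1,\ V_2^2$. This is the layer $\Phi$ of Shen et al. (2021), with orientation channels differentiated covariantly. On scalar inputs it is their lifting layer $\Psi$.

The network has *bandwidth* $S$ if every $w_W$ is a trigonometric polynomial of degree at most $S$. This is an exactly equivariant model of filters with about $2S$ orientation samples.

Between differential layers we allow any number of pointwise layers. These consist of arbitrary orientation convolutions, channel mixing, biases, and a fixed smooth non-polynomial activation $\sigma$. Skip connections are allowed, and the output is averaged over orientations. The *depth* is the largest number of differential layers on a path from input to output.

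In an *isotropic* network all channels are scalars, and the differential layers are $F\mapsto w_0F+w_1\Delta F$.

### Local Equivariant Operators

Let $\mathcal K=SO(2)$ for networks of bandwidth $S$. Let $\mathcal K=O(2)$ for isotropic networks, which commute with reflections. Two jets are *congruent* if an element of $\mathcal K$ maps one to the other.

A *target of order* $k$ is an operator
$$T[s](Rn)=\Theta\big(\text{the }k\text{-jet of }s\circ R\big),$$
where $\Theta$ is real, continuous and $\mathcal K$-invariant.

Let $L_S(k)$ be the least depth at which networks of bandwidth $S$ approximate every target of order $k$ arbitrarily well. The approximation must be uniform over the sphere and over any given $C^\infty$-bounded set of inputs. Define $L_{\rm iso}(k)$ in the same way for isotropic networks.

### Optimal Depth

**Theorem 1** *Let $S\ge0$ be even and $k\ge1$. If $S+2\ge k$, then $L_S(k)=\lceil k/2\rceil$. If $S+2\le k$, then*
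$$-128\,k^{1/4}(S+2)^{3/4}\ \le\ L_S(k)-\Big(2k-\sqrt{(S+2)k}\Big)\ \le\ S+2 .$$

The constant $128$ is not optimized. For odd $S$ we have $L_{S+1}\le L_S\le L_{S-1}$.

**Theorem 2** *For $k\ge2$, we have $L_{\rm iso}(k)=2k-2$.*

Both lower bounds already hold for a single input channel and a polynomial target that is invariant under reflections. The two classes can therefore be compared on the same targets.

Unrestricted bandwidth reduces the depth by a factor tending to four, but $L_S(k)/L_{\rm iso}(k)\to1$ for every fixed $S$. To reach depth $(2-\varepsilon)k$, one needs $S+2$ to be at least a constant multiple of $\varepsilon^2k$.

We say that a depth *separates* $s$ from $s'$ if some network of that depth gives them different outputs at $n$.

**Theorem 3** *Let $k\ge2$, and suppose that some channel of $s$ has a nonzero gradient at $n$. Then $s$ is separated from every input with a non-congruent $k$-jet by isotropic networks of depth $k$, and by networks of any bandwidth $S\ge0$ and depth $\lfloor k/2\rfloor+2$. In the isotropic case, depth $k-1$ does not suffice for all such $s$.*

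### Why a Square Root Appears

This subsection is informal. Put $h=(S+2)/2$ and consider, for even $y$, the input
$$\operatorname{Re}\big(\alpha z^k+\beta z^{k-y}|z|^{y}\big).$$
Its two terms have angular frequencies $k$ and $k-y$. To read their relative phase, a network must combine them into frequency zero.

Combining frequencies $a>b\ge2h$ into $a-b$ takes $b-h$ layers, so the network in effect runs the subtractive Euclidean algorithm. This takes about $2k-y/2$ layers, less $h$ for each of about $k/y$ subtractions. The worst gap is $y=\sqrt{2hk}$, where the total saving is $\sqrt{2hk}$.

## Conclusions

In the worst case, a bounded orientation axis saves only $\Theta(\sqrt k)$ of the roughly $2k$ layers that isotropic filters need for operators of order $k$. A saving by a constant factor requires a bandwidth proportional to $k$.

The hard inputs vanish to high order at a point, and Theorem 3 shows that non-critical points are much cheaper. Our results count differential layers only. They do not bound width or weights, and they do not cover mesh discretization, aliasing or global pooling.

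## Supplementary Material

Throughout, $S$ is even and $h=(S+2)/2$. In the isotropic case we put $h=0$.

### Polynomial Features

We define algebras $\mathcal A_\ell$ of *features*, which are polynomial differential expressions in the input. The generators of $\mathcal A_0$ are the input channels. The generators of $\mathcal A_{\ell+1}$ are those of $\mathcal A_\ell$ together with:

- for bandwidth $S$, all $Wf$, where $f\in\mathcal A_\ell$ has a spin $m$ with $|m|\le S$ and $W$ is a word of length at most two in $D,\bar D$;
- in the isotropic case, all $\Delta f$ with $f\in\mathcal A_\ell$.

The algebras are complex, contain the constants, and are closed under conjugation. Every generator has a spin $m$ with $|m|\le2h$. Scalar features commute with $\mathcal K$.

**Lemma 1** *Depth $L$ separates $s$ from $s'$ if and only if some scalar feature in $\mathcal A_L$ takes different values on them at $n$. Depth $L$ approximates all targets of order $k$ if and only if it separates all pairs with non-congruent $k$-jets.*

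*Proof.* Replace $\sigma$ by a polynomial. Then the output of a depth-$L$ network lies in $\mathcal A_L$, because an orientation convolution rescales each spin component. Polynomials approximate $\sigma$ in $C^{2L}$ on bounded intervals. So inputs that agree at $n$ on all scalar features also agree at $n$ on all networks.

Conversely, a real scalar feature in $\mathcal A_L$ is computed by $L$ differential layers and polynomial pointwise maps, with real and imaginary parts stored as channels. For smooth non-polynomial $\sigma$, networks with one hidden layer are dense in $C^{m}$ on compact sets, for every $m$ (Pinkus 1999, Theorem 4.1). Substituting them for the polynomial maps approximates the feature uniformly on any $C^\infty$-bounded set of inputs. This proves the first statement.

Two non-congruent jets are distinguished by a continuous invariant $\Theta$, such as the distance to one orbit in an invariant norm. So approximation implies separation.

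Now assume separation. The values at $n$ of real scalar features form an algebra of polynomials in the $2L$-jet, so $2L\ge k$. Every invariant $\Theta$ is constant on each set of jets that this algebra fails to distinguish. By the Stone–Weierstrass theorem, features approximate $\Theta$ uniformly on compact sets of jets. Equivariance transfers this to all points of the sphere. ∎

For real scalars $f,\tilde f$, define the scalar
$$\langle f,\tilde f\rangle_b=D^bf\cdot\overline{D^b\tilde f}.$$
In the isotropic case put $\kappa(b)=b$. For bandwidth $S$, put $\kappa(b)=\lceil b/2\rceil$ if $b\le2h$, and $\kappa(b)=b-h$ if $b\ge2h$.

**Lemma 2** *If $f,\tilde f\in\mathcal A_\ell$ are real scalars, then $\operatorname{Re}\langle f,\tilde f\rangle_b\in\mathcal A_{\ell+\kappa(b)}$. For bandwidth $S$, the same holds for the imaginary part.*

*Proof.* The commutation relation gives, by induction on $b$,
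$$\bar DD^bf=D^{b-1}(\Delta+b^2-b)f,\qquad \tfrac12(D\bar D+\bar DD)D^bf=D^b(\Delta+b^2)f.$$
Apply $\frac12(D\bar D+\bar DD)$ to $\langle f,\tilde f\rangle_b$ and use the Leibniz rule. For $b\ge1$ this gives
$$\begin{aligned}\langle f,\tilde f\rangle_{b+1}={}&\Delta\langle f,\tilde f\rangle_b-\langle(\Delta+b^2)f,\tilde f\rangle_b-\langle f,(\Delta+b^2)\tilde f\rangle_b\\&-\langle(\Delta+b^2-b)f,(\Delta+b^2-b)\tilde f\rangle_{b-1}.\end{aligned}$$
Thus raising $b$ by one costs at most one more layer.

In the isotropic case, start from $\langle f,\tilde f\rangle_0=f\tilde f$ and
$$2\operatorname{Re}\langle f,\tilde f\rangle_1=\Delta(f\tilde f)-f\Delta\tilde f-\tilde f\Delta f.$$
For bandwidth $S$, start from the fact that $D^bf\in\mathcal A_{\ell+\lceil b/2\rceil}$ for $b\le S+2$. ∎

### Upper Bounds

Fix two inputs $s,s'$. For a feature $f$, we write $f$ and $f'$ for the functions that it produces from $s$ and $s'$.

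A *task* $\mathcal T$ is a finite set of entries $(f,\ell,K)$, where $f\in\mathcal A_\ell$ is a real scalar and $K\ge0$. An element $g\in\mathcal K$ *matches* an entry if $\operatorname{ord}(f'\circ g-f)>K$. It matches the task if it matches every entry. Put
$$M=\max K,\qquad \Pi=\max(\ell+K).$$

A task is *closed* if, with each entry $(f,\ell,K)$ having $K\ge2$, it contains $(\Delta f,\ell+1,K-2)$. Closing a task changes neither $M$, nor $\Pi$, nor the elements that match it.

We start from the closure of $\{(s_i,0,k)\}_i$, which has $M=\Pi=k$. It is matched by some $g$ exactly when the $k$-jets of $s$ and $s'$ are congruent.

**One round.** Let $\varphi\in\mathcal A_{\ell_\varphi}$ be a real scalar with $c_b(\varphi)\neq0$ for the input $s$, where $1\le b<M$. Let $\mathcal U$ be the smallest task that contains $\mathcal T$ and $(\varphi,\ell_\varphi,M)$ and in which each entry $(f,\ell,K)$ with $K>b$ is accompanied by
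$$(\Delta f,\ \ell+1,\ K-2)\quad\text{and}\quad\big(\operatorname{Re}\langle f,\varphi\rangle_b,\ \max(\ell,\ell_\varphi)+\kappa(b),\ K-b\big).$$
It is finite because both rules lower $K$. Let $\mathcal T'$ be the closure of
$$\{(f,\ell,\min(K,b)):(f,\ell,K)\in\mathcal U\}.$$
Put $\gamma=1-\kappa(b)/b$, which lies in $[0,\frac12]$.

**Lemma 3** *Every $g$ that matches $\mathcal T'$ matches $\mathcal T$. Moreover $M'=b$ and*
$$\Pi'\le\max\Big\{\max(\ell_0,\ell_\varphi)+(1-\gamma)K_0+\gamma\min(K_0,b)\Big\},\tag{3}$$
*where the outer maximum is over the entries $(f_0,\ell_0,K_0)$ of $\mathcal T\cup\{(\varphi,\ell_\varphi,M)\}$.*

*Proof.* Replace $s'$ by $s'\circ g$, and suppose that some entry of $\mathcal U$ is unmatched. Let $j$ be the least value of $\operatorname{ord}(f'-f)$ over unmatched entries. Then every entry of $\mathcal U$ satisfies
$$\operatorname{ord}(f'-f)\ge\min(j,K+1).\tag{4}$$
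Since $\mathcal T'$ is matched, $b<j\le M$. In particular $\operatorname{ord}(\varphi'-\varphi)\ge j$.

Choose an unmatched entry $(f,\ell,K)$ that attains $j$, taking $(\varphi,\ell_\varphi,M)$ whenever $\operatorname{ord}(\varphi'-\varphi)=j$. Put $\delta=f'-f$. As $K\ge j>b$, both companions of this entry lie in $\mathcal U$.

By (4), $\operatorname{ord}\Delta\delta\ge j-1$. So $[\delta]_j$ is harmonic by (2), and $[\delta]_j=\xi z^j+\bar\xi\bar z^j$ with $\xi\ne0$.

By (4) again, $\operatorname{Re}\langle f',\varphi'\rangle_b-\operatorname{Re}\langle f,\varphi\rangle_b$ has order at least $j-b+1$. But by (2), its part of degree $j-b$ is
$$\epsilon\,\frac{j!}{(j-b)!}\,\operatorname{Re}\big(\overline{c_b(\varphi)}\,\xi\,z^{j-b}\big).$$
Here $\epsilon=2$ if we chose the entry of $\varphi$. Otherwise $\operatorname{ord}(\varphi'-\varphi)>j$ and $\epsilon=1$. Since $j>b$, this polynomial is nonzero, a contradiction.

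It remains to prove (3). Each companion rule costs at most $1-\gamma$ layers per unit decrease of $K$. So an entry of $\mathcal U$ descending from $(f_0,\ell_0,K_0)$ satisfies
$$\ell\le\max(\ell_0,\ell_\varphi)+(1-\gamma)(K_0-K).$$
Add the inequality $\min(K,b)\le(1-\gamma)K+\gamma\min(K_0,b)$. ∎

From (3) we get
$$\Pi'\le\max\big(\Pi,\ \ell_\varphi+M-\gamma(M-b)\big).\tag{5}$$
Consequently, if $\ell_\varphi+b\le\Pi+\varepsilon$ with $\varepsilon\ge0$, then
$$\Pi'+M'\le\Pi+M+\varepsilon-\gamma(M-b).\tag{6}$$

A *pivot* of $\mathcal T$ is an entry $(\varphi,\ell_\varphi,K)$ together with an integer $b$ such that $1\le b\le K$, $b<M$ and $c_b(\varphi)\ne0$. For a pivot we may take $\varepsilon=0$ in (6). So a round with a pivot lowers $M$ and does not increase $\Pi+M$. After finitely many such rounds we reach a closed task that has no pivot and has $M\ge1$.

**Lemma 4** *Let a closed task with $M\ge1$ have no pivot. If $s$ and $s'$ agree at $n$ on all scalar features in $\mathcal A_\Pi$, then some $g\in\mathcal K$ matches the task.*

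*Proof.* Let $(f,\ell,K)$ be an entry. Then $c_0(f')=c_0(f)$. For $1\le b\le K$, the number $|c_b(f)|^2$ is the value at $n$ of $\langle f,f\rangle_b\in\mathcal A_\Pi$. Hence $c_b(f')=c_b(f)=0$ whenever $1\le b\le K$ and $b<M$.

Now take two entries with $K=M$. By Lemma 2, the number $\operatorname{Re}\big(c_M(f)\overline{c_M(\tilde f)}\big)$ is the same for both inputs. For bandwidth $S$, so is the imaginary part.

The two families of complex numbers $c_M$ therefore have the same Gram matrix. They differ by an orthogonal map of $\mathbb C$, which for bandwidth $S$ can be taken to be a rotation. Some $g\in\mathcal K$ induces this map.

Thus $c_b(f'\circ g-f)=0$ for all entries and all $b\le K$. As the task is closed, $c_b\big(\Delta^j(f'\circ g-f)\big)=0$ whenever $b+2j\le K$. So $g$ matches it. ∎

By Lemmas 3 and 4, **the final value of $\Pi$ is a depth that separates $s$ from every input with a non-congruent $k$-jet.** This final value is at most $\Pi+M-1$, evaluated at any stage after which only pivots are used.

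Call an entry *plain* if it was obtained from an input channel using only $\Delta$.

**Lemma 5** *Suppose that all rounds so far have used plain pivots, and put $y=k-M$. Then:*

1. *plain entries satisfy $2\ell+K\le k+y$;*
2. *all other entries satisfy $K\le y$;*
3. *$\Pi\le k+y/2$, and so $\Pi+M\le2k-y/2$.*

*Proof.* All three statements hold initially. Consider a round with a plain pivot, after which $y'=k-b>y$. By statement 1,
$$2\ell_\varphi+b\le2k-M.$$
So the added entry satisfies $2\ell_\varphi+M\le k+y'$. Applying $\Delta$ preserves $2\ell+K$, and truncating $K$ does not increase it. This gives statement 1.

Each new contraction has $K\le M-b\le y'$, which gives statement 2. Finally, $\ell_\varphi+M\le k+(M-b)/2\le k+y'/2$, and (5) gives statement 3. ∎

**Upper bound in Theorem 2.** If the initial task has no pivot, the depth $\Pi=k\le2k-2$ suffices. Otherwise the first pivot is plain. After the first round, Lemma 5 gives $\Pi+M\le2k-\frac12$. As $\Pi+M$ is an integer, the final $\Pi$ is at most $2k-2$. ∎

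**Upper bound in Theorem 1.** First let $S+2\ge k$. All $D^b\Delta^js_i$ with $b+2j\le k$ lie in $\mathcal A_{\lceil k/2\rceil}$. Hence so do all rotation-invariant polynomials in the $k$-jet, and these separate orbits.

Now let $2h\le k$. We must show that the final $\Pi$ is at most $2k-(\sqrt{2hk}-2h)$. Since $\sqrt{2hk}-2h\le k/4$, the bound $2k-k/4$ is also enough.

If only plain pivots are ever used, then $\Pi\le3k/2$ by Lemma 5. Otherwise, stop just before the first non-plain pivot. At that moment Lemma 5 gives
$$1\le b\le y,\qquad M-b\ge k-2y,\qquad \Pi+M\le2k-y/2.$$
We apply (6) in three cases.

- If $b>2h$, then $\gamma=h/b\ge h/y$. After this round,
$$2k-(\Pi+M)\ge\frac y2+\frac hy(k-2y)\ge\sqrt{2hk}-2h.$$
- If $2\le b\le2h$, then $\gamma\ge\frac13$. After this round,
$$2k-(\Pi+M)\ge\frac y2+\frac13\max(0,k-2y)\ge\frac k4.$$
- Let $b=1$. If $M=2$, then $y=k-2$, so the final $\Pi$ is at most $3k/2$. If $M\ge3$, then $k\ge4$. Perform the round instead with $(\varphi-\varphi(0))^2$ and $b=2$, where $\varphi(0)$ is the constant obtained from $s$. This is allowed because the new feature has $c_2=2c_1(\varphi)^2\ne0$. Now $\gamma=\frac12$ and $\varepsilon=1$, so after the round
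$$\Pi+M\le2k-\frac y2+1-\frac{M-2}2=\frac{3k}2+2.$$
The final $\Pi$ is at most $3k/2+1\le2k-k/4$.

In each case the remaining rounds do not increase $\Pi+M$. ∎

**Upper bounds in Theorem 3.** Suppose $c_1(s_i)\ne0$. In the isotropic case use $\varphi=s_i$ and $b=1$. Then $\Pi'\le k$ by (5). Since $M'=1$, no pivot remains.

For the second statement it suffices to take $S=0$, and we may assume $k\ge3$ by Theorem 1. Use $\varphi=(s_i-s_i(0))^2$ and $b=2$, so that $\gamma=\frac12$. Then (3) gives $\Pi'\le k/2+1$. Since $M'=2$, the final $\Pi$ is at most $\lfloor k/2\rfloor+2$. ∎

### Lower Bounds

Fix integers $A>B\ge1$ and $J\ge0$. Consider smooth one-channel inputs that near $n$ equal
$$s=\operatorname{Re}\big(\alpha z^A+\beta z^B|z|^{2J}\big).\tag{7}$$
Any further channels are set to zero. Let $r=\gcd(A,B)$. Let $\tau$ be the number of steps that take $(A,B)$ to $(r,r)$, where each step subtracts the smaller number from the larger.

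**Proposition 1** *Suppose $r\ge4h$. The value at $n$ of any scalar feature of depth at most*
$$J+A+B-2r-h\tau$$
*depends only on $|\alpha|$ and $|\beta|$.*

The polynomial $\operatorname{Re}(\alpha^{B/r}\bar\beta^{A/r})$ is an $O(2)$-invariant of the jet of order $\max(A,B+2J)$. It takes opposite values at $(\alpha,\beta)=(1,1)$ and $(1,e^{i\pi r/A})$. So Proposition 1 and Lemma 1 give two non-congruent jets that this depth cannot separate.

To prove the proposition, expand a feature of spin $m$ into *terms*
$$\alpha^{i}\bar\alpha^{i'}\beta^{j}\bar\beta^{j'}z^p\bar z^q.$$
To each term attach
$$\nu=(u,v)=(i-i',\,j-j'),\qquad \lambda=p+\tfrac m2,\qquad \mu=q-\tfrac m2 .$$
These quantities add under products. By (1), each of $D$ and $\bar D$ preserves $\nu$ and changes $(\lambda,\mu)$ by $\pm(\frac12,\frac12)$. We record three consequences.

- Every term satisfies $\lambda+\mu\ge0$ and $\lambda-\mu=d(\nu)$, where $d=Au+Bv$.
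- One layer lowers $\lambda$ by at most $1$.
- Terms of generators satisfy $\lambda,\mu\ge-h$, since $|m|\le2h$.

Call a linear form $\psi$ on $\mathbb Z^2$ *valid at depth* $\ell$ if $\lambda\ge\psi(\nu)$ for all terms of features in $\mathcal A_\ell$. By additivity, it suffices to check generators.

Conjugation sends $(\nu,\lambda,\mu)$ to $(-\nu,\mu,\lambda)$. So if $\psi$ is valid, then $d-\psi$ is valid too.

Suppose that a valid $\psi$ is not a multiple of $d$. A term that contributes to a scalar at $n$ has $\lambda=\mu=0$. Then $d(\nu)=0$, and the validity of $\psi$ and $d-\psi$ forces $\psi(\nu)=0$. Hence $\nu=0$, and the term depends only on $|\alpha|$ and $|\beta|$. It therefore suffices to find such a $\psi$ at the stated depth.

**Lemma 6** *Let $e,e'$ be a basis of the integer linear forms on $\mathbb Z^2$, and let $d=ae+be'$ with $a,b\ge1$ and $b\ge2h$. Let $t\ge h+ha/b$. If $(t+1)e+he'$ is valid at depth $\ell$, then $te+he'$ is valid at depth $\ell+1$.*

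*Proof.* Take a term of a generator of $\mathcal A_{\ell+1}$. If $e(\nu)\ge1$, then
$$\lambda\ge(t+1)e(\nu)+he'(\nu)-1\ge te(\nu)+he'(\nu).$$

For the other cases put $\eta=h/b\le\frac12$ and $t_0=t-ha/b\ge h$. Then $te+he'=\eta d+t_0e$, so we must show
$$(1-\eta)\lambda+\eta\mu\ge t_0\,e(\nu).$$
If $e(\nu)\le-1$, this follows from $\lambda,\mu\ge-h$.

If $e(\nu)=0$, then $\lambda-\mu=be'(\nu)$ is a multiple of $b$. If it is zero, then $\lambda=\mu\ge0$. Otherwise $|\lambda-\mu|\ge b$, and
$$(1-\eta)\lambda+\eta\mu\ge\min(\lambda,\mu)+\eta b\ge-h+h=0.\qquad∎$$

*Proof of Proposition 1.* The four terms of (7) have $\nu=(1,0),(-1,0),(0,1),(0,-1)$ and $\lambda=A,\,0,\,B+J,\,J$ respectively. So $(B+J-h)v+hu$ is valid at depth $0$.

Apply Lemma 6 $J$ times with $e=v$ and $e'=u$. Its hypothesis holds because $B-h\ge2h\ge h+hB/A$. We find that $(B-h)v+hu$ is valid at depth $J$.

We now maintain a basis $e,e'$ with $d=ae+be'$ such that the two forms
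$$(a-h)e+he'\qquad\text{and}\qquad he+(b-h)e'$$
are valid. Their sum is $d$, so the validity of either implies that of the other. At depth $J$ this holds with $(a,b)=(A,B)$.

Suppose $a\ne b$, and by symmetry take $a>b$. Both $b$ and $a-b$ are positive multiples of $r\ge4h$. Hence
$$h+\frac{ha}b=2h+\frac hb(a-b)\le a-b.$$
So we can apply Lemma 6 $b-h$ times, lowering $t$ from $a-h$ to $a-b$. The resulting valid form is
$$(a-b)e+he'=(a-b-h)e+h(e+e').$$
Also $d=(a-b)e+b(e+e')$. This is the maintained statement for the basis $e,\ e+e'$ and the pair $(a-b,b)$.

Thus each subtraction adds $b-h$ to the depth and lowers $a+b$ by $b$. We reach $a=b=r$ at depth $J+A+B-2r-h\tau$. The form $(r-h)e+he'$ is then valid. It is not a multiple of $d=r(e+e')$, because $r\ne2h$. ∎

**Lower bounds in Theorems 2 and 3.** Take $h=J=0$ and $A=k$. The choice $B=k-1$ shows that depth $2k-3$ fails. The choice $B=1$ gives inputs with a nonzero gradient for which depth $k-1$ fails. ∎

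**Lower bound in Theorem 1.** A network of depth $L$ sees only the $2L$-jet, so $L_S(k)\ge\lceil k/2\rceil$ always. Now let $2h\le k$, and put
$$x=\sqrt{2hk},\qquad E=k^{1/4}(2h)^{3/4}.$$
If $k<512h$, then $128E>2k$ and there is nothing to prove. So assume $k\ge512h$. Then $8h\le E\le k/64$ and $x\le k/16$.

Let $\omega$ be the power of two with $(k/2h)^{1/4}\le\omega<2(k/2h)^{1/4}$. Put $r=\lceil x/\omega\rceil$ and $y=\omega r$. Then
$$\omega\ge4,\qquad h\omega<E,\qquad 4h\le E/2<r\le2E,\qquad x\le y<x+\omega.$$

Let $A$ be the largest odd multiple of $r$ not exceeding $k$, so that $A>k-2r$. Put $B=A-y$ and $J=y/2$. The bounds above give $B>0$. Since $\omega$ is a power of two, $J$ is an integer and $\gcd(A,B)=r$. Both terms of (7) have degree $A\le k$.

We now bound $\tau$. The first subtraction gives the pair $(y,B)$. At most $B/y$ further subtractions make both numbers at most $y$. Each later one lowers their sum by at least $r$. Hence $\tau\le A/y+2\omega$.

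By Proposition 1, $L_S(k)$ exceeds
$$\begin{aligned}J+A+B-2r-h\tau&\ge2k-\frac y2-\frac{hk}y-6r-2h\omega\\&\ge2k-x-\frac\omega2-6r-2h\omega\\&\ge2k-x-15E.\end{aligned}$$
This completes the proof of Theorem 1. ∎
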